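\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\MM}{\textup{\textsc{Max-Min}}}
\newcommand{\ALT}{\textup{\textsc{Alternating}}}

\title{The Complexity of Max-Min Finite-Valued Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defender assigns some variables to maximize a weighted sum of local payoffs, and an attacker then assigns the others to minimize it. We classify this problem for every finite set of rational-valued payoff functions on finite domains, with non-negative weights in binary and no hard or global constraints. It is in P, or complete for one of NP, coNP, $\Delta_2^P$ and $\Sigma_2^P$, and the criterion is decidable. Once redundant values are deleted, the last case arises when the defender can influence a binary choice with which the attacker can express \textsc{MaxCut}. Otherwise, the attacker's linear relaxation has the same additive integrality gap against every defense. If the players may alternate without bound, the problem is in P, or complete for one of NP, coNP, $\Delta_2^P$ and PSPACE.
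\end{abstract}

\section{Preliminaries}

An instance over a language $\Gamma$ is a tuple $\langle X,Y,I,\theta\rangle$.
\begin{itemize}
\item The \emph{language} $\Gamma$ is a fixed finite set of functions $f:A^r\times B^s\to\Q$. The domains $A$ and $B$ are finite and non-empty, and the arities $r,s\ge0$ depend on $f$.
\item $X$ and $Y$ are the variables of the \emph{defender} and of the \emph{attacker}. We call $x\in A^X$ a defense and $y\in B^Y$ an attack.
\item The payoff $I(x,y)$ is a sum of terms. A term applies some $f\in\Gamma$ to $r$ variables of $X$ and $s$ variables of $Y$, repetitions allowed, and multiplies it by a non-negative rational weight written in binary.
\item $\theta\in\Q$ is the payoff that the defender wants to secure.
\end{itemize}
We also write $I$ for the instance. Its value is $\val(I)=\max_x\min_y I(x,y)$.

\begin{definition}
Each language defines two problems.
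\begin{enumerate}
\item $\MM(\Gamma)$: given an instance, is $\val(I)\ge\theta$?
\item $\ALT(\Gamma)$: given an instance and a linear order on $X\cup Y$, can the defender secure $\theta$ when the variables are assigned in that order, with full information?
\end{enumerate}
\end{definition}
All reductions are polynomial-time many-one reductions, and $\Delta_2^P=\mathrm{P}^{\mathrm{NP}}$.

Our motivating example is a priced variant of Ismaili's max-min $k$-partitioning \cite{Ismaili}. Each node of a weighted graph belongs to a team and to a site. The defender distributes the teams among $k$ possibly empty subsets. The attacker then removes whole sites, paying a price for each. The payoff is the weight of the surviving links inside the subsets, plus the prices paid. Take $A=\{1,\dots,k\}$ and $B=\{0,1\}$, where $1$ means survival. The payoff functions are
\begin{equation}\label{eq:partition}
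\pm[x_1=x_2]\,y_1y_2\quad\text{(positive and negative links)},\qquad 1-y\quad\text{(prices)},
\end{equation}
where $[\cdot]$ is the indicator of a condition. One may add \emph{terminals}, that is, the functions $[x=a]$ for all $a\in A$.

Some values of a domain may be redundant. Restricting the players to non-empty sets $A'\subseteq A$ and $B'\subseteq B$ is \emph{faithful} if it changes $\val(I)$ for no instance $I$. The language is a \emph{core} if $(A,B)$ is its only faithful restriction. A minimal faithful restriction is a core with the same yes-instances, so it suffices to classify cores.

In an instance \emph{with constants}, an argument of a term may be a fixed value instead of a variable. Such instances give each player a family of cost functions:
\begin{align*}
\cA&=\Big\{\,y\mapsto c+\min_{y'}J(y,y')\,\Big\},&
\cD&=\Big\{\,x\mapsto c-\max_{x'}\min_y I(x,x',y)\,\Big\}.
\end{align*}
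Here $c\in\Q$, $I$ ranges over instances with constants, and $J$ over those with no defender variable. The sign in $\cD$ makes both players minimizers.

Both families contain the constant functions. They are closed under non-negative rational combinations, since each summand can have its own auxiliary variables. They are also closed under renaming, merging and adding variables, under fixing a variable to a value, and under minimizing over a variable.

\begin{definition}
Let $\cF$ be $\cA$ or $\cD$, and let $D$ be its domain.
\begin{enumerate}
\item A \emph{face} is the set of minimizers of a member $\varphi:D^V\to\Q$ of $\cF$. An \emph{edge} is a face with two elements. A \emph{switch} is an edge $\{d_0,d_1\}\subseteq D$ on one variable.
\item A switch is \emph{hard} if $\{(d_0,d_1),(d_1,d_0)\}$ is an edge, and \emph{soft} otherwise.
\item A switch $\{b_0,b_1\}$ of the attacker is \emph{steered} if, for some $f\in\Gamma$, some attacker position and some values at the other attacker positions, the difference
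\[
f(a;\dots,b_1,\dots)-f(a;\dots,b_0,\dots)
\]
is a non-constant function of $a\in A^r$.
\end{enumerate}
\end{definition}
Thus a hard switch is a pair of values on which a player can express \textsc{MaxCut}. Finally, $\Gamma$ is \emph{separable} if each $f\in\Gamma$ is the sum of a function on $A^r$ and a function on $B^s$.

\section{Complexity of $\MM(\Gamma)$}\label{sec:two}

Let $\Gamma$ be a core. This section proves that $\MM(\Gamma)$ is
\begin{enumerate}
\item[(a)] in P, if neither player has a hard switch;
\item[(b)] NP-complete, if only the defender has one;
\item[(c)] coNP-complete, if only the attacker has one;
\item[(d)] $\Delta_2^P$-complete, if both have one, but no hard switch of the attacker is steered;
\item[(e)] $\Sigma_2^P$-complete, if some hard switch of the attacker is steered.
\end{enumerate}
Ismaili \cite{Ismaili} remarked that his hardness results resemble those for cut problems, moved up one level of the polynomial hierarchy. The list makes this a general rule for local payoffs: unless $\Delta_2^P=\Sigma_2^P$, a steered \textsc{MaxCut} is the only cause of $\Sigma_2^P$-hardness.

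The main difficulty is the upper bound in (d). There the attacker's problem is NP-hard and may depend on the defense. We show that solving it for one defense suffices for all of them (Theorem~\ref{th:gap}). We first justify the use of constants, then study the problem of a single player, and finally return to the game.

\begin{lemma}\label{lem:const}
\textup{(i)} The version of $\MM(\Gamma)$ with constants reduces to $\MM(\Gamma)$.

\textup{(ii)} For $\cF\in\{\cA,\cD\}$, each value $d$ of its domain is the only minimizer of some unary $u_d\in\cF$.
\end{lemma}

\begin{proof}
(i) We admit constants one at a time, starting with the defender's. Let $A_0$ be the set admitted so far, initially empty. Call a function \emph{available} if it has the form $a\mapsto-\val(I|_{\xi=a})$, where $\xi$ is a defender variable and $I$ uses only admitted constants. Non-negative combinations of available functions are available.

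Suppose that some available function has no minimizer in $A_0$. Among these, choose $\varphi$ with an inclusion-minimal set $S$ of minimizers. Every available $\psi$ is constant on $S$, since otherwise $K\varphi+\psi$ would contradict minimality for large $K$. Pick $a\in S$. Given an instance that also uses the constant $a$, replace $a$ by a fresh variable $\xi$, and attach at $\xi$ the instance defining $\varphi$, multiplied by $K$. For a suitable $K$ of polynomial length, the defender must put $\xi$ in $S$, and every choice in $S$ is exactly as good as $a$. The value shifts by the known amount $-K\min\varphi$, so we can admit $a$.

When this process stops, the defender can fix the variables of any instance to values in $A_0$, one after another, without loss. So $(A_0,B)$ is faithful, and $A_0=A$.

Now do the same for the attacker. The available functions are $b\mapsto\min_yJ(b,y)$, where $J$ has no defender variable and uses only admitted constants. All of $A$ is admitted, so $b\mapsto\min_yI(x,b,y)$ is available for each defense $x$ whenever $I$ uses only admitted constants. The replacement therefore shifts the optimum against every defense by the same amount. At the end, every defense has an optimal reply within the admitted set, so this set is $B$.

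(ii) Otherwise every unary member of $\cF$ has a minimizer other than $d$. The player can then always build an optimal assignment that avoids $d$, one variable at a time. Deleting $d$ would be faithful.
\end{proof}

In Lemmas~\ref{lem:conn}--\ref{lem:uniform}, $\cF$ is either family and $D$ is its domain. The closure properties show that $D^V$ is a face, and that projections and non-empty intersections of faces are faces. Also, the minimizers of a member $\psi$ over the face of $\varphi$ form a face, namely that of $K\varphi+\psi$ for large $K$.

\begin{lemma}\label{lem:conn}
Any two points of a face $F$ are joined by a path of edges contained in $F$. In particular, the switches form a connected graph on $D$.
\end{lemma}

\begin{proof}
We use induction on $|F|$, and may assume $|F|\ge3$. For $p\in F$, the member $u_p(z)=\sum_vu_{p_v}(z_v)$ has $p$ as its only minimizer. Let $p\ne q$ lie in $F$.

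We need a member $u$ with only minimizer $q$ that is not an affine function of $u_p$ on $F$. If $u_q$ fails, then it is a decreasing affine function of $u_p$ on $F$. Every non-constant affine function of $u_p$ is then minimized over $F$ only at $p$ or only at $q$. So for a third point $r\in F$, the function $u_r$ is not affine in $u_p$ on $F$, and $u=u_q+\varepsilon u_r$ works for small rational $\varepsilon>0$.

Let $F_t$ be the set of minimizers of $(1-t)u_p+tu$ over $F$, for $t\in[0,1]$. By the choice of $u$, it is a proper subset of $F$. It changes only at finitely many rational breakpoints. The sets $F_t$ at $0$, at the breakpoints and at $1$ form a sequence of faces from $\{p\}$ to $\{q\}$, in which consecutive faces intersect. Apply the induction hypothesis to each of them.
\end{proof}

We now orient switches, writing $e=(d_0,d_1)$ and $\bar e=(d_1,d_0)$. A switch can be \emph{tilted}: for all rational $c$ and $K$, some unary member is $0$ at $d_0$, is $c$ at $d_1$, and is at least $K$ elsewhere. To build it, add a constant, a multiple of $u_{d_0}$ or $u_{d_1}$, and a large multiple of a member whose face is the switch.

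For switches $e=(d_0,d_1)$ and $e'=(d'_0,d'_1)$ and a binary function $h$, let
\[
h[e,e']=h(d_1,d'_1)-h(d_1,d'_0)-h(d_0,d'_1)+h(d_0,d'_0).
\]
Reversing either switch changes its sign. Write $e\sim e'$ if $\{(d_0,d'_0),(d_1,d'_1)\}$ is an edge. So $e$ is hard exactly when $e\sim\bar e$.

\begin{lemma}\label{lem:switch}
Let $e$ and $e'$ be switches of $\cF$.
\begin{enumerate}
\item[\textup{(i)}] $e\sim e'$ if and only if $h[e,e']<0$ for some binary $h\in\cF$. Hence $e$ is hard if and only if $h[e,e]>0$ for some binary $h\in\cF$.
\item[\textup{(ii)}] The relation $\sim$ is symmetric and transitive, and $e\sim e'$ implies $\bar e\sim\bar e'$.
\item[\textup{(iii)}] If $e$ is hard and $e'$ is soft, then $h[e,e']=0$ for all binary $h\in\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A member whose face is the required edge has $h[e,e']<0$. Conversely, suppose $h[e,e']=-2c<0$. After tilting both switches, we have $h(d_i,d'_j)=c_0+c\,(i+j-2ij)$ for $i,j\in\{0,1\}$, with larger values elsewhere.

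(ii) For transitivity, put the two edges on variables $(v_1,v_2)$ and $(v_2,v_3)$, intersect them, and project onto $(v_1,v_3)$. The other claims follow from the definition.

(iii) Otherwise we may orient $e'$ so that $e\sim e'$. Then $e'\sim e\sim\bar e\sim\bar e'$, and $e'$ is hard.
\end{proof}

Let $\{p,q\}$ be an edge. Each coordinate $v$ that \emph{moves}, meaning $p_v\ne q_v$, gives a switch $e_v=(p_v,q_v)$ by projection. Likewise $e_v\sim e_w$ for distinct moving coordinates. So these switches are all hard or all soft, and we call the edge hard or soft accordingly.

\begin{lemma}\label{lem:balanced}
Let $\{p,q\}$ be an edge, and let $W$ be a set of coordinates, at least one of which moves. If $\sum_{w\in W}u(p_w)=\sum_{w\in W}u(q_w)$ for every unary $u\in\cF$, then the edge is hard.
\end{lemma}

\begin{proof}
Delete from $W$ the coordinates that do not move, and fix $v\in W$. Taking $u=u_{p_v}$ shows that $|W|\ge2$. Hence $e_v\sim e_v$ by symmetry and transitivity, and some $h\in\cF$ has $h[e_v,e_v]<0$. The hypothesis for $u=h(p_v,\cdot)$ and $u=h(q_v,\cdot)$ gives $\sum_{w\in W}h[e_v,e_w]=0$. So $h[e_v,e_w]>0$ for some $w\in W$, and $e_v\sim\bar e_w\sim\bar e_v$.
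\end{proof}

\begin{lemma}\label{lem:split}
Every $\varphi\in\cF$ is the sum of a constant, of unary functions, and of two functions $\varphi'$ and $\varphi''$ with the following property. Moving one argument along a hard switch leaves $\varphi'$ unchanged, and moving one along a soft switch leaves $\varphi''$ unchanged. The summands need not belong to $\cF$.
\end{lemma}

\begin{proof}
View $D$ as the basis of a rational vector space, and extend $\varphi$ multilinearly. Let $H$ and $S$ be spanned by the vectors $d_1-d_0$ of the hard and of the soft switches. By Lemma~\ref{lem:switch}(iii), $\varphi$ vanishes whenever one argument lies in $H$ and another in $S$.

Write $S=S'\oplus(H\cap S)$ and $H=H'\oplus(H\cap S)$, and fix $o\in D$. By Lemma~\ref{lem:conn}, each $d\in D$ has a unique expression
\[
d=o+\alpha(d)+\beta(d)+\gamma(d),\qquad \alpha(d)\in S',\quad\beta(d)\in H',\quad\gamma(d)\in H\cap S.
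\]
Here $\alpha$ is constant along hard switches, and $\beta$ along soft ones. Expand $\varphi$ accordingly. The terms with at most one argument other than $o$ are constant or unary. Any other term vanishes unless those arguments are all of type $\alpha$ or all of type $\beta$. Collect these two kinds in $\varphi'$ and $\varphi''$.
\end{proof}

Consider a sum $J(y)=\sum_t\varphi_t(y_{v(t,1)},\dots,y_{v(t,s_t)})$ of members of $\cF$, on variables $V$. Its \emph{basic linear relaxation} chooses a distribution $\pi_v$ on $D$ for each variable and a distribution $\pi_t$ on $D^{s_t}$ for each term. The $i$th marginal of $\pi_t$ must be $\pi_{v(t,i)}$. Let $\LP(J)$ be the minimum of $\sum_t\mathbb{E}_{\pi_t}\varphi_t$. For bounded arities, it is computable in polynomial time.

To apply the lemmas to this relaxation, we express it through members of $\cF$. A \emph{twist} $\sigma$ consists of a finite group $G$ and an element $\sigma(t,i)\in G$ for each position of each term. For $z\in D^{V\times G}$, put
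\[
J^\sigma(z)=\frac1{|G|}\sum_{g\in G}\sum_t\varphi_t\big(z_{v(t,1),\,g\sigma(t,1)},\dots,z_{v(t,s_t),\,g\sigma(t,s_t)}\big).
\]
Let $J^\id$ be the same function with every $\sigma(t,i)$ replaced by the identity. It averages $|G|$ disjoint copies of $J$, so $\min J^\id=\min J$. Both functions belong to $\cF$. Both are \emph{invariant}: they are unchanged when $z$ is replaced by a translate $(z_{v,g_0g})_{v,g}$, for $g_0\in G$. The next fact is a form of the known correspondence between such relaxations and graph covers \cite{VK}.

\begin{lemma}\label{lem:cover}
$\LP(J)$ is the minimum of $\min J^\sigma$ over all twists $\sigma$.
\end{lemma}

\begin{proof}
Given $z$, draw $g\in G$ uniformly. The distributions of the values $z_{v,g}$ and of the argument tuples form a feasible solution of cost $J^\sigma(z)$.

Conversely, take a rational optimal solution with common denominator $m$, and let $G$ be the symmetric group on $\{1,\dots,m\}$. For each $v$, list values $\rho_v(1),\dots,\rho_v(m)$ with distribution $\pi_v$. For each $t$, list $m$ tuples with distribution $\pi_t$. The marginals agree, so we can choose $\sigma(t,i)$ such that, for all $j$, entry $i$ of tuple $j$ is $\rho_{v(t,i)}(\sigma(t,i)^{-1}(j))$. Set $z_{v,g}=\rho_v(g^{-1}(1))$. Copy $g$ of term $t$ then receives tuple number $g^{-1}(1)$, and $J^\sigma(z)=\LP(J)$.
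\end{proof}

Write $d\equiv d'$ if a path of hard switches, possibly empty, joins $d$ to $d'$. Call $z\in D^{V\times G}$ \emph{uniform} if $z_{v,g}\equiv z_{v,g'}$ for all $v,g,g'$. Fix finitely many unary members whose linear span contains all unary members. For each such $u$ and each $v\in V$, the \emph{counting function} $z\mapsto\sum_gu(z_{v,g})$ is an invariant member of $\cF$.

\begin{lemma}\label{lem:uniform}
If all counting functions are constant on the face $F$ of an invariant member, then every $z\in F$ is uniform. Consequently, if $\cF$ has no hard switch, then $\LP(J)=\min J$.
\end{lemma}

\begin{proof}
Every edge in $F$ is hard, by Lemma~\ref{lem:balanced} with a suitable set $W=\{v\}\times G$. By Lemma~\ref{lem:conn}, any two points of $F$ are therefore equivalent under $\equiv$ in each coordinate. Apply this to $z$ and its translates.

For the second claim, start from the face of $J^\sigma$ and minimize the counting functions over it, one after another. This gives a uniform minimizer $z$ of $J^\sigma$. With no hard switch, $z_{v,g}=y_v$ for some $y$, and so $\min J^\sigma=J(y)\ge\min J$. Lemma~\ref{lem:cover} gives $\LP(J)\ge\min J$, and the reverse inequality always holds.
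\end{proof}

The second claim is the tractability theorem of Thapper and \v{Z}ivn\'y \cite{TZ}. We now allow hard switches, so that the relaxation may be inexact, and show that the defender cannot affect its error.

\begin{theorem}\label{th:gap}
Let $\Gamma$ be a core in which no hard switch of the attacker is steered. Then, for every instance $I$, the gap
\[
\min_yI(x,y)-\LP\big(I(x,\cdot)\big)
\]
is the same for all defenses $x$.
\end{theorem}

\begin{proof}
We work in $\cA$. Two defenses give sums $J_0$ and $J_1$ whose terms have the same variables. Fix a twist $\sigma$, and define $J_\lambda=(1-\lambda)J_0+\lambda J_1$ term by term. We show that
\begin{equation}\label{eq:gap}
\min J_\lambda^\id-\min J_\lambda^\sigma\quad\text{does not depend on }\lambda\in[0,1].
\end{equation}
Maximizing over $\sigma$ at $\lambda=0$ and at $\lambda=1$ then proves the theorem, by Lemma~\ref{lem:cover}.

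\smallskip\noindent\emph{Step 1: comparing slopes.}
Both minima in \eqref{eq:gap} are continuous and piecewise linear in $\lambda$. Fix a rational $\lambda\in(0,1)$ that is a breakpoint of neither. It suffices to show that the two slopes agree there.

Let $E=J_1^\sigma-J_0^\sigma$. No hard switch is steered, so the difference between corresponding terms of $J_1$ and $J_0$ depends only on the $\equiv$-classes of its arguments. Hence $E$ is constant along hard edges, and $E=J_1^\id-J_0^\id$ at uniform points. The slope of $\min J_\lambda^\sigma$ is the value of $E$ at any minimizer of $J_\lambda^\sigma$. The slope of $\min J_\lambda^\id$ is the value of $E$ at any uniform minimizer of $J_\lambda^\id$. We will pass from a minimizer of the second kind to one of the first without changing $E$.

\smallskip\noindent\emph{Step 2: the effect of the twist.}
Let $\Delta=J_\lambda^\sigma-J_\lambda^\id$, and apply Lemma~\ref{lem:split} to each term of $J_\lambda$. The constant and unary parts cancel in $\Delta$, because $g\sigma(t,i)$ runs over $G$ when $g$ does. So $\Delta=\Delta'+\Delta''$, where
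\begin{itemize}
\item $\Delta'$ is constant along hard edges and is zero at uniform points;
\item $\Delta''$ is constant along soft edges.
\end{itemize}

\smallskip\noindent\emph{Step 3: introducing the twist gradually.}
Let $\Lambda(z)\in\Q^N$ list the values at $z$ of $J_0^\id$, $J_1^\id$, $J_0^\sigma$, $J_1^\sigma$ and all counting functions. Let $P$ be the finite image of $\Lambda$. For a positive vector $\varepsilon\in\Q^N$ and $\mu\in[0,1]$, define
\[
\Phi_\mu=(1-\mu)J_\lambda^\id+\mu J_\lambda^\sigma+\langle\varepsilon,\Lambda\rangle=\langle c_\mu+\varepsilon,\Lambda\rangle ,
\]
where $c_\mu$ is affine in $\mu$. For rational $\mu$, this is an invariant member of $\cA$. The functions $\Phi_\mu$, $E$ and $\Delta$ are linear in $\Lambda$, so we also regard them as functions on $P$. Choose $\varepsilon$ such that:
\begin{enumerate}
\item[(G1)] minimizers of $\Phi_0$ minimize $J_\lambda^\id$, and minimizers of $\Phi_1$ minimize $J_\lambda^\sigma$;
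\item[(G2)] $\Phi_0$ and $\Phi_1$ are injective on $P$;
\item[(G3)] no $\Phi_\mu$ takes the same value at three non-collinear points of $P$.
\end{enumerate}
Condition (G1) holds for all small $\varepsilon$, and (G2) excludes finitely many hyperplanes. For (G3), the vectors that tie three given non-collinear points form a subspace $L$ of codimension two. The excluded set $\{l-c_\mu: l\in L,\ \mu\in[0,1]\}$ therefore lies in a hyperplane. So a suitable $\varepsilon$ exists.

By (G2), two distinct points of $P$ tie for at most one $\mu$, which is rational and differs from $0$ and $1$. Away from these finitely many ties, $\Phi_\mu$ has a unique minimizer $p(\mu)\in P$, which is locally constant. For rational such $\mu$, all counting functions are constant on the face of $\Phi_\mu$. By Lemma~\ref{lem:uniform}, every $z$ with $\Lambda(z)=p(\mu)$ is uniform.

\smallskip\noindent\emph{Step 4: crossing a tie.}
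Suppose that $p(\mu)$ jumps from $p$ to $p'$ at $\mu^*$, and that $E(p)\ne E(p')$. The face $F$ of $\Phi_{\mu^*}$ contains uniform points $z,z'$ with $\Lambda(z)=p$ and $\Lambda(z')=p'$. By (G3), $\Lambda(F)$ lies on the line through $p$ and $p'$. The function $E$ is injective on this line.

Join $z$ to $z'$ by a path of edges in $F$, using Lemma~\ref{lem:conn}. Along a soft edge, $\Delta''$ is constant. Along a hard edge, $E$ is constant, hence so is $\Lambda$, and hence so is $\Delta$. Since $\Delta'$ is constant there too, so is $\Delta''$. Thus $\Delta''(z)=\Delta''(z')$. Both points are uniform, so $\Delta(z)=\Delta(z')$. But $\Phi_\mu=\Phi_{\mu^*}+(\mu-\mu^*)\Delta$, so $p$ and $p'$ tie for every $\mu$. This contradicts (G2).

Therefore $E(p(0))=E(p(1))$. By (G1) and Step 1, these are the two slopes.
\end{proof}

The last ingredient is that any interaction between the players gives the defender a hard switch.

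\begin{lemma}\label{lem:interact}
If no switch of the attacker is steered, then $\Gamma$ is separable. If $e'$ is steered, then there are a hard switch $e$ of the defender and a term with constants $h(\xi,\eta)$ such that $h[e,e']\ne0$.
\end{lemma}

\begin{proof}
If no switch is steered, each function $f(a;\cdot)-f(a';\cdot)$ is constant along switches. It is then constant by Lemma~\ref{lem:conn}, so $\Gamma$ is separable.

Let $e'=(b_0,b_1)$ be steered. By Lemma~\ref{lem:conn} for $\cD$, the witnessing difference changes when some single defender argument moves along some switch $e=(a_0,a_1)$. Fixing the remaining arguments gives $h$. Put $\delta_i=h(a_i,b_1)-h(a_i,b_0)$, so that $\delta_0\ne\delta_1$. By tilting, choose $\psi\in\cA$ that is $0$ at $b_0$, is $-\delta_0-\delta_1$ at $b_1$, and is large elsewhere. Let
\[
U(\xi_1,\xi_2)=\min_\eta\big(h(\xi_1,\eta)+h(\xi_2,\eta)+\psi(\eta)\big).
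\]
Then $-U\in\cD$, and
\[
U(a_i,a_j)=h(a_i,b_0)+h(a_j,b_0)+\min(0,\delta_i+\delta_j-\delta_0-\delta_1).
\]
Hence $(-U)[e,e]=|\delta_0-\delta_1|>0$, and $e$ is hard by Lemma~\ref{lem:switch}(i).
\end{proof}

\begin{theorem}\label{th:main}
For every core $\Gamma$, exactly one of the cases \textup{(a)--(e)} applies, and $\MM(\Gamma)$ has the complexity stated there. Hence, for every finite language of rational-valued functions on finite domains, $\MM(\Gamma)$ is in \textup{P} or is complete for one of \textup{NP}, \textup{coNP}, $\Delta_2^P$ and $\Sigma_2^P$.
\end{theorem}

\begin{proof}
In case (e), both players have a hard switch by Lemma~\ref{lem:interact}. So the cases are exhaustive and disjoint.

\smallskip\noindent\emph{Membership.}
In (a) and (c), $\Gamma$ is separable by Lemma~\ref{lem:interact}. Thus $\val(I)$ is a maximum over $x$ plus an independent minimum over $y$. Fixing the other player's arguments to constants shows that the negated terms of the first part lie in $\cD$, and the terms of the second in $\cA$. By Lemma~\ref{lem:uniform}, linear programming computes the maximum. In (a) it also computes the minimum. In (c), bounding the minimum from below is a coNP question.

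In (b), guess $x$ and compute $\min_yI(x,y)$ by Lemma~\ref{lem:uniform}.

In (d), take any defense $x^0$ and compute $\min_yI(x^0,y)$ by binary search with an NP oracle, after clearing denominators. This yields the gap $\gamma$ of Theorem~\ref{th:gap}. One more NP query decides whether some $x$ satisfies $\LP(I(x,\cdot))+\gamma\ge\theta$.

In (e), the definition of the problem already has the form $\exists x\,\forall y$.

\smallskip\noindent\emph{Encoding games on bits.}
By Lemma~\ref{lem:const}, reductions may use constants. Identify a switch $e=(d_0,d_1)$ with the bits $0,1$. On bits, $u_{d_0}$ and $u_{d_1}$ are affine functions with slopes of opposite signs. If $e$ is hard, then $e\sim\bar e$ and $e\sim e$, so there are binary members whose product coefficients have opposite signs. Non-negative combinations of these fixed members give, up to a known constant, every linear polynomial on bits. They give every quadratic one if $e$ is hard.

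Let $R(x,y)$ be a non-negative combination of copies of finitely many fixed functions. Each of them may be a term, a member of $\cA$ on attacker variables, or the negative of a member of $\cD$ on defender variables. Replace each member by its defining instance, on fresh auxiliary variables. The resulting instance has value $\max_x\min_yR(x,y)$, up to a known constant.

We can also confine each player to a chosen switch. Take a unary member that is $0$ on the switch and at least $1$ elsewhere. Charge it to each variable of that player in $R$, with a weight $K>\max R-\min R$. An opponent who leaves the switch then loses more than the whole range of $R$. So each player can secure the value of the game on bits.

Finally, give a Boolean circuit one bit for each input and each gate. Let $T$ be the sum of $ij-2il-2jl+3l$ over gates $l=i\wedge j$ \cite{Rosenberg}, and of $(i+l-1)^2$ over gates $l=\neg i$. This quadratic polynomial is $0$ if all gates are correct, and at least $1$ otherwise. If the circuit outputs an $n$-bit number, let $Q$ be that number minus $2^nT$. Then $Q$ is quadratic, and its maximum is the largest output of the circuit.

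\smallskip\noindent\emph{Hardness in \textup{(b)}, \textup{(c)} and \textup{(d)}.}
A defender with a hard switch realizes the value $\max Q$. An attacker with one realizes $\min(-Q)$. For a circuit with one output bit, $\max Q\ge1$ expresses satisfiability, and $\min(-Q)\ge0$ expresses unsatisfiability. This settles (b) and (c).

For (d), it is $\Delta_2^P$-complete to decide whether the lexicographically largest satisfying assignment of a formula exists and ends in $1$ \cite{Krentel}. Read assignments as binary numbers. Let $Q_1$ come from a circuit that outputs its input if it is satisfying and odd, and outputs $0$ otherwise. Define $Q_0$ likewise for even inputs. The answer is yes exactly when $\max Q_1+\min(-Q_0)\ge1$, and the two players realize the two summands.

\smallskip\noindent\emph{Hardness in \textup{(e)}.}
Let $e'$ be hard and steered, and take $e$ and $h$ from Lemma~\ref{lem:interact}. Orient $e'$ so that $h[e,e']<0$. We reduce from deciding $\exists x\,\forall y'\ C(x,y')=1$ for a circuit $C$, which is $\Sigma_2^P$-complete \cite{Stockmeyer}. The defender chooses the bits $x$ on $e$. On $e'$, the attacker chooses a claimed copy $y$ of $x$, the bits $y'$, and the gate bits of $C(y,y')$, among them the output $o$. The payoff is
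\begin{equation}\label{eq:qbf}
R=\sum_i(x_i+y_i-2x_iy_i)+T+o .
\end{equation}
Positive multiples of $h$ supply the products $-2x_iy_i$. What remains is linear in the defender's bits plus quadratic in the attacker's bits, so $R$ can be encoded.

If the copy or a gate is wrong, then $R\ge1$. Otherwise $R=C(x,y')$. So the defender secures $1$ exactly when the formula is true.
\end{proof}

\begin{observation}
Given a language, one can compute a core of it and decide which case applies.
\end{observation}

\begin{proof}
Suppose two restrictions give an instance the values $v_1>v_2$. Take an optimal defense under the first, and merge the defender variables that have equal values in it. This preserves $v_1$ and cannot increase $v_2$. At most $|A|^{|A|}$ defenses remain. Under the second restriction, fix an optimal reply to each defense, and merge attacker variables that are equal in every one of these replies. This preserves $v_2$ and cannot decrease $v_1$. So an unfaithful restriction has a witness with a computably bounded number of variables.

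Similarly, an edge of $\cA$ has a witness with at most $|B|^2$ auxiliary variables. Extend its two points to optimal assignments, and merge auxiliary variables that are equal in both. By Lemma~\ref{lem:interact}, we need to examine $\cD$ only for separable cores. Attacker variables then contribute only a constant, and the same argument applies.

With boundedly many variables, there are finitely many possible terms. The existence of suitable weights is then a sentence of linear arithmetic over $\Q$, which is decidable.
\end{proof}

\begin{corollary}
Let $k\ge2$. The priced partition problem \eqref{eq:partition}, with teams and sites, is \textup{coNP}-complete with only positive links and no terminals, and \textup{NP}-complete with only negative links. It is $\Sigma_2^P$-complete with links of both signs, and also with positive links and terminals.
\end{corollary}

\begin{proof}
In the first case, using a single subset is optimal, so a core has $|A|=1$. The term $y_1y_2$ makes the attacker's switch $\{0,1\}$ hard. In the second case, removing nothing is optimal, so a core has $B=\{1\}$. A clique of $k$ teams shows that it keeps all of $A$. The cost $\sum_{a\ge3}[x=a]$ makes $\{1,2\}$ a switch, and the cost $[x_1=x_2]$ makes it hard.

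In the last two cases the language is a core. A price and a positive link force the two values of $B$. A negative clique or the terminals force all of $A$. The positive link shows that $\{0,1\}$ is both hard and steered.
\end{proof}

Case (d) includes languages in which the players do interact. Let $A=\{0,1\}$ and $B=\{-1,0,1\}$, and write $y^+=[y=1]$ and $y^-=[y=-1]$. The language $\{x,\,-x,\,y,\,-y,\,y_1^+y_2^+,\,xy^-\}$ is a non-separable core. Its attacker switch $\{0,1\}$ is hard and not steered.

To see that the attacker has no other hard switch, treat $y^+$ and $y^-$ as independent bits. This keeps the optimum, since the pair $(1,1)$ is never cheaper than $(0,0)$. The cost is now a function of the bits $y^+$ plus a linear function of the bits $y^-$, so optimal attacks can be mixed. If optimal attacks give a variable the values $-1$ and $1$, another gives it $0$. If they give two variables $(-1,0)$ and $(0,-1)$, another gives them $(0,0)$.

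\section{Complexity of $\ALT(\Gamma)$}

With unbounded alternation, each player can respond to the other, and any interaction is enough for maximal hardness. Call $\Gamma$ an \emph{alternating core} if no proper restriction preserves the values of all instances under all orders of play. Again, it suffices to classify these languages.

\begin{theorem}\label{th:alt}
Let $\Gamma$ be an alternating core. If $\Gamma$ is not separable, then $\ALT(\Gamma)$ is \textup{PSPACE}-complete. Otherwise it is in \textup{P} or is complete for one of \textup{NP}, \textup{coNP} and $\Delta_2^P$.
\end{theorem}

\begin{proof}
If $\Gamma$ is separable, the order of play is irrelevant, and the problem is $\MM(\Gamma)$. Restrictions of $\Gamma$ remain separable, so one of the cases (a)--(d) applies to its core.

Suppose that $\Gamma$ is not separable. Searching the game tree takes polynomial space, so only hardness remains. Redefine the two families, allowing any order of play. A member of $\cA$ is the value of an instance with constants as a function of some attacker variables fixed in advance, plus a constant. A member of $\cD$ is defined likewise, with defender variables and the negated value. The values of independent games add, so the closure properties still hold.

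We adapt Lemma~\ref{lem:const}. Let $(A_0,B_0)$ be the admitted constants, initially none. Suppose that a unary member of either family, defined with admitted constants, has no admitted minimizer. Choose one with a minimal set of minimizers, and admit one of its minimizers as before. The fresh variable is played first. When neither set can grow, the first move of any instance with admitted constants has an optimal choice that is admitted. By induction on the number of variables, restricting to $(A_0,B_0)$ preserves all values. So $(A_0,B_0)=(A,B)$. The same induction shows that a value which is not the only minimizer of any unary member could be deleted. Hence the members $u_d$ exist.

The proofs of Lemmas~\ref{lem:conn}, \ref{lem:switch} and~\ref{lem:interact} now apply unchanged. They give switches $e$ and $e'$ of the two players and a term $h$ with $h[e,e']\ne0$. The defender may now move after the attacker. So the construction of $U$ in Lemma~\ref{lem:interact} also works with the players exchanged and the payoffs negated, which shows that $e'$ is hard.

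Deciding a quantified Boolean formula is PSPACE-complete \cite{Stockmeyer}. Given one, let the defender play its existential variables $x$ on $e$, and the attacker its universal variables $y'$ on $e'$, in the order of the prefix. The attacker then plays the copy $y$ and the gate bits, and the payoff is \eqref{eq:qbf}. Encode this game as in Theorem~\ref{th:main}, with all auxiliary variables played last. The minimum of \eqref{eq:qbf} over the copy and the gates is $C(x,y')$. So the game on bits has value $1$ if the formula is true, and $0$ otherwise.
\end{proof}

\section{Related Work}

Ismaili \cite{Ismaili} proved that max-min $k$-partitioning is $\Sigma_2^P$-complete for two subsets with signed weights and for three with non-negative weights; see also \cite{IHWYK}. That model bounds the number of removed nodes and forbids empty subsets. These constraints are global, so our theorems do not cover that model itself. Ko and Lin \cite{KoLin} proved second-level completeness for several other min-max problems. Gr\"une, Johannes, Orlin and Wulf \cite{GJOW} give general conditions under which NP-complete problems have complete interdiction and robust versions. These are hardness results, whereas a classification also needs algorithms for all remaining cases.

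For one player, Thapper and \v{Z}ivn\'y \cite{TZ} proved that every finite-valued language is either solved by the basic linear relaxation or NP-hard by a reduction from \textsc{MaxCut}; see \cite{KTZ} for the power of that relaxation. Theirs is the closest earlier result. Hard switches correspond to their hardness condition, which comes from \cite{CCJK,HKP}. Passing to a core and adding constants follows \cite{HKP,TZ}, and the connectivity of the graph of switches appears in \cite{TZ}. Lemma~\ref{lem:cover} adapts the graph covers of Vontobel and Koetter \cite{VK}. The one-player theorem says when the relaxation is exact. Theorem~\ref{th:gap} controls its error when it is not, and this is what separates case (d) from case (e).

Weighted constraints with min and max quantifiers were studied by Lee, Mak and Yip \cite{LMY}. Madelaine and Secouard \cite{MS} classified the Boolean case with unbounded alternation, allowing infinite costs. In those papers the players share one domain, and either player's variable may occupy any position of a function. Theorem~\ref{th:alt} covers the finite-valued version of that model on every finite domain: take $A=B$, and include each function once for every division of its positions between the players.

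For hard constraints, Hemaspaandra \cite{Hemaspaandra} classified Boolean languages under bounded alternation. On larger domains with unbounded alternation, Zhuk and Martin \cite{ZM} found problems complete for coNP, DP and $\Theta_2^P$, and Zhuk \cite{Zhuk} proved that each such problem is in $\Pi_2^P$ or PSPACE-complete. Our proofs depend on all payoffs being finite. They leave open infinite payoffs, attack budgets, and any fixed number of rounds above two.

\begin{thebibliography}{99}

\bibitem{CCJK} D.~Cohen, M.~Cooper, P.~Jeavons and A.~Krokhin. The complexity of soft constraint satisfaction. \emph{Artificial Intelligence} 170(11), 2006.

\bibitem{GJOW} C.~Gr\"une, B.~Johannes, J.~B. Orlin and L.~Wulf. Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350, 2026.

\bibitem{Hemaspaandra} E.~Hemaspaandra. Dichotomy theorems for alternation-bounded quantified Boolean formulas. arXiv preprint, 2004.

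\bibitem{HKP} A.~Huber, A.~Krokhin and R.~Powell. Skew bisubmodularity and valued CSPs. \emph{SIAM Journal on Computing} 43(3), 2014.

\bibitem{Ismaili} A.~Ismaili. The complexity of max-min $k$-partitioning. arXiv preprint, February 2019.

\bibitem{IHWYK} A.~Ismaili, N.~Hazon, E.~Watanabe, M.~Yokoo and S.~Kraus. Complexity and approximations in robust coalition formation via max-min $k$-partitioning. In \emph{AAMAS}, 2019.

\bibitem{KoLin} K.-I. Ko and C.-L. Lin. On the complexity of min-max optimization problems and their approximation. In \emph{Minimax and Applications}, Kluwer, 1995.

\bibitem{KTZ} V.~Kolmogorov, J.~Thapper and S.~\v{Z}ivn\'y. The power of linear programming for general-valued CSPs. \emph{SIAM Journal on Computing} 44(1), 2015.

\bibitem{Krentel} M.~W. Krentel. The complexity of optimization problems. \emph{Journal of Computer and System Sciences} 36(3), 1988.

\bibitem{LMY} J.~H.~M. Lee, T.~W.~K. Mak and J.~Yip. Weighted constraint satisfaction problems with min-max quantifiers. In \emph{ICTAI}, 2011.

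\bibitem{MS} F.~Madelaine and S.~Secouard. Quantified valued constraint satisfaction problem. In \emph{CP}, 2018.

\bibitem{Rosenberg} I.~G. Rosenberg. Reduction of bivalent maximization to the quadratic case. \emph{Cahiers du Centre d'\'Etudes de Recherche Op\'erationnelle} 17, 1975.

\bibitem{Stockmeyer} L.~J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoretical Computer Science} 3(1), 1976.

\bibitem{TZ} J.~Thapper and S.~\v{Z}ivn\'y. The complexity of finite-valued CSPs. \emph{Journal of the ACM} 63(4), 2016.

\bibitem{VK} P.~O. Vontobel and R.~Koetter. Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. arXiv preprint, 2005.

\bibitem{Zhuk} D.~Zhuk. $\Pi_2^P$ vs PSpace dichotomy for the quantified constraint satisfaction problem. In \emph{FOCS}, 2024.

\bibitem{ZM} D.~Zhuk and B.~Martin. QCSP monsters and the demise of the Chen conjecture. \emph{Journal of the ACM} 69(5), 2022.

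\end{thebibliography}

\end{document}
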